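# A Short Proof of Linear Stackelberg Equilibria in Scalar Gaussian Signaling Games with Channel Combining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarıtaş, Stavrou, Thobaben and Skoglund studied a quadratic signaling game in which a biased encoder pays a positive price for power, and the decoder sees only a convex combination of a noisy message and a noisy copy of the source. For a scalar Gaussian source and independent Gaussian noises, they showed that the Stackelberg equilibrium is unique and linear, and they computed it. We give a short, self-contained proof. It uses one Gaussian integral, the inequality $\log\lambda\le\lambda-1$ and one algebraic identity. Together they bound the estimation error with a square remainder, whose vanishing determines both the form of the encoder and the combining ratio. The multi-stage equilibrium for a Gauss–Markov source follows by induction, under the original assumption that the players are myopic.

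## I. Introduction

A receiver with two noisy observations must decide how to weigh them. When one observation comes from a strategic sender, the sender anticipates this decision, and may try to exploit it with a nonlinear code. The main theorem of [1] says that in the scalar quadratic Gaussian model, with a decoder that sees only a weighted average of the observations, the sender never gains by doing so.

The proof in [1] first solves the decoder's problem for linear encoders, in three cases. It then derives an entropy and capacity bound and examines when each of its steps is tight. The multi-stage version is proved separately, with Kalman recursions, directed information and Karush–Kuhn–Tucker conditions. In this paper, a single inequality replaces these steps.

### A. Motivational Example

Suppose a receiver averages a sensor's message $m$ with a direct measurement of $x$, and both links have unit noise variance. Its signal-to-noise ratio is the mean of
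$$\tfrac12(m+x)^2=m^2+x^2-\tfrac12(m-x)^2 .$$
The last term is energy that the averaging throws away. It vanishes only for the linear message $m=x$. We show that this lost energy enters a lower bound on the error of every estimator, and this is what forces linearity.

### B. Related Literature

Strategic information transmission goes back to Crawford and Sobel [2], and a standard model of a sender who commits is that of Kamenica and Gentzkow [3]. Noisy quadratic games with a fixed bias are analyzed in [4], [5], and a multiplicative bias is considered in [6]. The Stackelberg analyses of the noisy channel in these works, like the one in [1], rest on the information theoretic argument for uncoded Gaussian transmission [7], [8]. The restriction to one combined observation matters: nonlinear encoders can do better when the decoder keeps its side information separately [9].

The tools used below are not new. Our likelihood ratio is the Gaussian case of the change of measure in the converse of Kostina and Verdú [10, proof of Theorem 1], applied here to a mean instead of a tail probability. Passing from an exponential identity to an inequality for means is Gibbs' argument, familiar also from Jarzynski's equality [11]. Merhav [12] relates that argument to data processing. Our algebraic step is Lagrange's identity, the exact form of the maximum-ratio combining bound [13]. The corresponding inequality appears in [1, Appendix B]. The separation of the bias from the encoder's cost is taken from [1], [4].

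What we add is the way these tools are put together. The reference densities are tuned to the target error, and the remainder in Lagrange's identity is kept. Uniqueness then needs neither an equality case of an entropy inequality nor a prior solution of the decoder's problem.

### C. Contributions

For the model of Section II, we prove the following without using any result of the cited papers.

- (i) The error bound of [1, Theorem III.2] holds with an explicit remainder, which identifies all cases of equality (Theorem III.1).
- (ii) For every positive power price, the Stackelberg equilibrium is unique among all measurable strategies, linear and explicit (Theorem III.2). This is [1, Theorem III.3].
- (iii) For myopic players, the multi-stage equilibrium of [1, Theorem IV.3] is a corollary (Theorem IV.1).

The Nash equilibria of [1] are not treated.

Section II states the model. Sections III and IV give the single-stage and multi-stage results, and Section V concludes. The whole proof is in Appendices A–C. Appendix D shows that the multi-stage assumptions cannot be dropped.

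**Notations:** $\varphi_a$ is the density of $\mathcal N(0,a)$, and $x^t=(x_0,\dots,x_t)$. Equalities between random variables, and uniqueness of strategies, are meant almost surely.

## II. System Model and Problem Formulation

### A. System Model

The source $x\sim\mathcal N(0,S)$ and the noises $v\sim\mathcal N(0,V)$, $w\sim\mathcal N(0,W)$ are independent, with $S,V,W>0$. The encoder sends a message $m$. The decoder chooses $\alpha\in[0,1]$ and observes
$$r=\alpha y+(1-\alpha)z,\qquad y=m+v,\qquad z=x+w .$$
The noise in $r$ has variance
$$U=\alpha^2V+(1-\alpha)^2W>0 .$$

To reuse the model in Section IV, we let both players know a *history* $h$, a random vector independent of $x$. The estimate is $\hat x=\gamma^d(r,h)$ for a measurable function $\gamma^d$.

A *message* is any random variable $m$ with finite power $P=\mathbf E[m^2]$ such that $(v,w)$ is independent of $(x,m,h)$. The encoder may choose from any set of messages that contains $Ax$ for all $A\ge0$. The game of [1] is the case where $h$ is constant and $m=\gamma^e(x)$.

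### B. Preliminaries

Let $J^e$ and $J^d$ be the costs of the encoder and the decoder. A *best response* to a message is a pair $(\alpha,\gamma^d)$ that minimizes $J^d$. In a *Stackelberg equilibrium*, the decoder answers each message with a best response, and the encoder chooses a message that minimizes the resulting $J^e$. Our lower bound on $J^e$ will hold for every $\alpha$, so it does not matter how $\alpha$ is selected away from the equilibrium.

### C. Problem Formulation

For a bias $b\in\mathbb R$ and a power price $\theta>0$, the costs are
$$J^d=\mathbf E[(x-\hat x)^2],\qquad J^e=\mathbf E[(x-\hat x-b)^2]+\theta P .$$
A message of infinite power would have infinite cost, so nothing is lost by excluding it. The equilibrium formula in [1] also requires $\theta>0$.

## III. Single-Stage Stackelberg Equilibrium

We first bound the estimation error at a given power, and then let the encoder choose the power. Define
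$$D(P)=\left(\frac1S+\frac1W+\frac{P}{SV}\right)^{-1}.$$
For $A\ge0$, the *matched profile with gain $A$* is
$$m=Ax,\qquad \alpha=\frac{AW}{AW+V},\qquad \hat x=Kr,\qquad K=D(A^2S)\left(\frac AV+\frac1W\right). \tag{1}$$

**Theorem III.1.** *For every message of power $P$, every $\alpha\in[0,1]$ and every estimator,*
$$J^d\ \ge\ D(P)+D(P)^2\Delta,\qquad \Delta=\frac{\mathbf E\big[\big((1-\alpha)Wm-\alpha Vx\big)^2\big]}{SUVW}. \tag{2}$$
*Moreover, $J^d=D(P)$ if and only if the players use the matched profile with gain $\sqrt{P/S}$. In that case $x-\hat x$ is $\mathcal N(0,D(P))$ and independent of $(r,h)$.*

*Proof:* See Appendix A.

**Theorem III.2.** *Let $\theta>0$, and set*
$$d=\min\left\{\frac{SW}{S+W},\ \sqrt{\theta SV}\right\},\qquad A=\sqrt{V\left(\frac1d-\frac1S-\frac1W\right)} . \tag{3}$$
*The game has exactly one Stackelberg equilibrium, namely the matched profile with gain $A$. Its costs are*
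$$J^{d,*}=d,\qquad J^{e,*}=d+\theta A^2S+b^2 .$$

*Proof:* See Appendix B.

**Remark III.1.** Writing out the minimum in (3) gives the rule stated in [1, Theorem III.3]:
$$A^2=\begin{cases}\sqrt{\dfrac{V}{\theta S}}-\dfrac VS\left(\dfrac SW+1\right), & \text{if }\ \theta<\dfrac{S}{V(S/W+1)^2},\\[3mm] 0,&\text{otherwise.}\end{cases}$$
The values of $\alpha$, $K$ and $J^{d,*}$ are those in the first row of [1, Table I].

## IV. Multi-Stage Stackelberg Equilibrium

Now let $x_{t+1}=\beta_tx_t+n_t$ with deterministic $\beta_t$, and consider the stages $t=0,\dots,n$. At stage $t$, the decoder chooses a number $\alpha_t\in[0,1]$ and observes
$$r_t=\alpha_t(m_t+v_t)+(1-\alpha_t)(x_t+w_t).$$
The variables $x_0,n_t,v_t,w_t$ are independent centered Gaussians with positive variances $S_0,N_t,V_t,W_t$. The strategies are measurable maps $m_t=\gamma_t^e(x^t,r^{t-1})$ and $\hat x_t=\gamma_t^d(r^t)$. The stage costs $J_t^d$ and $J_t^e$ are those of Section II, with parameters $b_t$ and $\theta_t>0$.

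As in [1, Section IV], the players are *myopic*. That is, given the earlier strategies, the stage-$t$ strategies form a Stackelberg equilibrium for the stage-$t$ costs.

**Theorem IV.1.** *The myopic equilibrium exists and is unique. Start from $S_0$ and $p_0=0$. At stage $t$, compute $d_t,A_t,\alpha_t,K_t$ from (3) and (1) with parameters $(S_t,V_t,W_t,\theta_t)$. Then*
$$m_t=A_t(x_t-p_t),\qquad \hat x_t=p_t+K_t\big(r_t-(1-\alpha_t)p_t\big),$$
$$p_{t+1}=\beta_t\hat x_t,\qquad S_{t+1}=\beta_t^2d_t+N_t .$$
*The stage costs are $J_t^{d,*}=d_t$ and $J_t^{e,*}=d_t+\theta_tA_t^2S_t+b_t^2$. The average total costs are their means over $t=0,\dots,n$.*

*Proof:* See Appendix C.

This is the forward recursion of [1, Theorem IV.3 and Algorithm 1], with $S_t=\Sigma^*_{t|t-1}$.

**Remark IV.1.** The same induction gives the stage-wise error bound of [1, Theorem IV.2]. Let $P_t$ be the power of $\tilde m_t=m_t-\mathbf E[m_t\mid r^{t-1}]$. Define $L_t=D(P_t)$ with parameters $(S_t,V_t,W_t)$, where now $S_{t+1}=\beta_t^2L_t+N_t$. The decoder can subtract $\alpha_t\mathbf E[m_t\mid r^{t-1}]$ from $r_t$, so Theorem III.1 applies to $\tilde m_t$. Hence, *if the earlier stages attain their bounds*, then $J_t^d\ge L_t$, with equality exactly for the matched profile in these centered variables. This proviso is not printed in [1], but the proof there treats the prediction error as Gaussian. Without a condition on the earlier stages, the bound fails (Appendix D).

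## V. Conclusion

In the scalar Gaussian game with channel combining, inequality (2) gives the least error at each power and the only strategies that attain it. For a positive power price, the Stackelberg equilibrium then follows from a minimization in one variable, and the myopic multi-stage equilibrium follows by repetition. The game with far-sighted players is a different problem, which is not solved here.

## Appendix A: Proof of Theorem III.1

*The inequality.* Write $D=D(P)$, and assume $J^d<\infty$, since otherwise there is nothing to prove. Split $r=s+u$, where
$$s=\alpha m+(1-\alpha)x,\qquad u=\alpha v+(1-\alpha)w .$$
Then $u\sim\mathcal N(0,U)$ is independent of $(x,m,h)$. Put $Q=SU/D$ and
$$\Lambda=\frac{\varphi_D(x-\hat x)\,\varphi_Q(r)}{\varphi_S(x)\,\varphi_U(u)} .$$

Average first over $u$, with $(x,m,h)$ fixed. The density $\varphi_U$ cancels, and the substitution $\rho=s+u$ removes the message. Average next over $x$, which is independent of $h$, so that $\varphi_S$ cancels. By Tonelli's theorem,
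$$\mathbf E[\Lambda]=\mathbf E\left[\int\frac{\varphi_D\big(x-\gamma^d(\rho,h)\big)}{\varphi_S(x)}\,\varphi_Q(\rho)\,d\rho\right]=\mathbf E\left[\iint\varphi_D\big(\xi-\gamma^d(\rho,h)\big)\,\varphi_Q(\rho)\,d\xi\,d\rho\right]=1 .$$
Since $DQ=SU$, the normalizing constants in $\Lambda$ cancel. Therefore $\log\Lambda\le\Lambda-1$ gives
$$0\ \ge\ 2\,\mathbf E[\log\Lambda]=\mathbf E\left[\frac{x^2}S+\frac{u^2}U-\frac{(x-\hat x)^2}D-\frac{r^2}Q\right]=2-\frac{J^d}D-\frac{\mathbf E[r^2]}Q . \tag{4}$$

Expanding the squares verifies Lagrange's identity
$$\frac{s^2}{U}=\frac{m^2}V+\frac{x^2}W-\frac{\big((1-\alpha)Wm-\alpha Vx\big)^2}{UVW}.$$
As $\mathbf E[r^2]=U+\mathbf E[s^2]$, it follows that
$$\frac{\mathbf E[r^2]}Q=\frac DS\left(1+\frac PV+\frac SW-S\Delta\right)=1-D\Delta .$$
Substituting this in (4) proves (2).

*The matched profile attains $D$.* For the profile (1), we have $1/D=1/S+A^2/V+1/W$ and $Kr=D\,(Ay/V+z/W)$. Its error is therefore
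$$e=x-Kr=D\left(\frac xS-\frac{Av}V-\frac wW\right).$$
This has variance $D$ and is uncorrelated with both $y=Ax+v$ and $z=x+w$, hence with $r$. The pair $(e,r)$ is Gaussian and independent of $h$, so $e$ is independent of $(r,h)$. Consequently, with this $m$ and $\alpha$, any estimator $\hat x$ has
$$J^d=D+\mathbf E[(Kr-\hat x)^2]. \tag{5}$$

*Nothing else does.* If $J^d=D$, then (2) forces $\Delta=0$, that is,
$$(1-\alpha)Wm=\alpha Vx .$$
Since $x$ is not zero, $\alpha<1$. Thus $m=Ax$ with $A=\alpha V/((1-\alpha)W)\ge0$. This gives $\alpha=AW/(AW+V)$ and $P=A^2S$. Finally, (5) gives $\hat x=Kr$. ∎

## Appendix B: Proof of Theorem III.2

For any message and any $\alpha$, the best estimator is $\mathbf E[x\mid r,h]$, whose error has mean zero. With this estimator, (2) gives
$$J^e=J^d+\theta P+b^2\ \ge\ D(P)+\theta P+b^2 . \tag{6}$$

The function $D(P)$ decreases strictly from $SW/(S+W)$ to $0$. The right side of (6) has derivative $\theta-D(P)^2/(SV)$, which is strictly increasing. So it has a unique minimizer $P^*\ge0$, determined by $D(P^*)=d$. Equivalently, $P^*=A^2S$ with $A$ as in (3).

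By Theorem III.1, the only best response to the message $Ax$ is the one in (1), and it makes (6) an equality at $P^*$. Hence this profile is an equilibrium, with the stated costs. Any equilibrium must give the encoder the same cost, so it has $P=P^*$ and $J^d=D(P^*)$. By Theorem III.1, it is the same profile. ∎

## Appendix C: Proof of Theorem IV.1

We show by induction that $p_t$ is a function of $r^{t-1}$, and that $x_t-p_t$ is $\mathcal N(0,S_t)$ and independent of $r^{t-1}$. This holds at $t=0$. Assume it at stage $t$, and put
$$h=r^{t-1},\qquad x=x_t-p_t,\qquad r=r_t-(1-\alpha_t)p_t,\qquad \hat x=\hat x_t-p_t .$$
Then $r=\alpha_t(m_t+v_t)+(1-\alpha_t)(x+w_t)$, and knowing $(r,h)$ is the same as knowing $r^t$. The fresh noises $(v_t,w_t)$ are independent of $(x,m_t,h)$, and every message $Ax$ is available to the encoder.

Stage $t$ is therefore the game of Section II. Theorem III.2 gives its unique equilibrium and its costs, as stated.

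By Theorem III.1, $x_t-\hat x_t$ is $\mathcal N(0,d_t)$ and independent of $r^t$. Since $n_t$ is independent of $(x_t,r^t)$, the variable
$$x_{t+1}-p_{t+1}=\beta_t(x_t-\hat x_t)+n_t$$
is $\mathcal N(0,S_{t+1})$ and independent of $r^t$. This completes the induction. ∎

## Appendix D: The Multi-Stage Assumptions

The two examples below have $n=1$. They are not used in the proofs.

*Myopia is needed in Theorem IV.1.* Take $\beta_0$ and all variances equal to $1$, with $\theta_0=\theta_1=1/4$ and no bias. The recursion gives $A_0=A_1=0$. If the encoder instead sends a matched message of power $P$ at stage $0$ and stays silent at stage $1$, its total cost is
$$\frac1{2+P}+\frac P4+\frac{3+P}{5+2P}.$$
The derivative at $P=0$ is $-1/25$. So the forward recursion need not minimize the total cost of a far-sighted encoder.

*A condition on earlier stages is needed in Remark IV.1.* Let $S_0=W_0=N_0=V_1=1$, $V_0=\varepsilon^2$ and $\beta_0=W_1=\varepsilon^{-2}$. Use
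$$m_0=|x_0|,\quad \alpha_0=1,\quad \hat x_0=0,\qquad m_1=0,\quad \alpha_1=0 .$$
Then $P_0=1-2/\pi$ and $P_1=0$, so $L_1\sim\varepsilon^{-2}/(2-2/\pi)$ as $\varepsilon\to0$.

Write $q=r_1/\beta_0=x_0+\eta$, where $\eta\sim\mathcal N(0,\varepsilon^2+\varepsilon^4)$, and take $\hat x_1=\beta_0\big(q+\operatorname{sgn}(q)\,r_0\big)/2$. Then
$$\frac{\hat x_1}{\beta_0}-x_0=\frac{\eta+\operatorname{sgn}(q)\,v_0}2-x_0\mathbf 1\{qx_0<0\}.$$
The first term has second moment $\varepsilon^2/2+\varepsilon^4/4$. The second vanishes unless $|x_0|\le|\eta|$, so its second moment is at most $\mathbf E|\eta|^3=O(\varepsilon^3)$. Hence $J_0^d+J_1^d\sim\varepsilon^{-2}/2$, which is less than $L_1$ for small $\varepsilon$.

## References

[1] S. Sarıtaş, P. A. Stavrou, R. Thobaben and M. Skoglund, "Quadratic signaling games with channel combining ratio," *Proc. IEEE ISIT*, 2021, pp. 2690–2695. Numbering follows arXiv:2102.02099.

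[2] V. P. Crawford and J. Sobel, "Strategic information transmission," *Econometrica*, vol. 50, no. 6, 1982.

[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, no. 6, 2011.

[4] S. Sarıtaş, S. Yüksel and S. Gezici, "Quadratic multi-dimensional signaling games and affine equilibria," *IEEE Trans. Autom. Control*, vol. 62, no. 2, 2017.

[5] S. Sarıtaş, S. Yüksel and S. Gezici, "Dynamic signaling games with quadratic criteria under Nash and Stackelberg equilibria," *Automatica*, vol. 115, 2020.

[6] H. Munif, V. S. Varma and S. Lasaulce, "Strategic Gaussian signaling under linear sensitivity mismatch," arXiv:2602.19292, 2026.

[7] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, vol. 11, no. 4, 1965.

[8] R. Bansal and T. Başar, "Stochastic teams with nonclassical information revisited: When is an affine law optimal?" *IEEE Trans. Autom. Control*, vol. 32, no. 6, 1987.

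[9] E. Akyol, K. B. Viswanatha, K. Rose and T. A. Ramstad, "On zero-delay source-channel coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014.

[10] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013.

[11] C. Jarzynski, "Nonequilibrium equality for free energy differences," *Phys. Rev. Lett.*, vol. 78, no. 14, 1997.

[12] N. Merhav, "Physics of the Shannon limits," arXiv:0903.1484, 2009.

[13] D. G. Brennan, "Linear diversity combining techniques," *Proc. IRE*, vol. 47, no. 6, 1959.
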